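# Limits of mode-by-mode learning in deep linear networks: early stopping versus optimal shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear network trained on a noisy low-rank teacher can generalize well if it is stopped early. Lampinen and Ganguli showed that a singular value shrinkage algorithm does better than their training-aligned networks. We ask how much of this gap other depths, widths and initializations can close. We study gradient flow with white inputs and Gaussian noise in the high-dimensional limit. Our main object is a *modewise* student, one that on every data set learns each singular mode independently along a common learning curve. For square teachers, the best worst-case ratio of its test error to that of shrinkage is exactly $9/5$ with two or three weight matrices. With four it is at most $1.04$. At no depth up to the input dimension is it below $1.03$, even if the network and stopping time are tuned to the teacher. On some barely detectable teachers, all these students obtain an arbitrarily small fraction of the available error reduction. The lower bounds for deep students rest on an inequality for gradient flow that we derive from the Borsuk–Ulam theorem. Finally, the modewise assumption cannot be dropped. A finely tuned, data-independent network with thirteen weight matrices couples its modes and matches the shrinkage algorithm on every finite-rank teacher.

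## 1 Introduction

Early stopping is among the most widely used regularizers, and deep linear networks are one of the few models in which its effect can be computed. Building on Saxe et al. (2014), Lampinen & Ganguli (2019) computed the test error of a student that learns the singular modes of noisy data in order of strength. They found that a non-gradient algorithm, which shrinks each singular value by the optimal amount, has lower error once the teacher has several modes of different strengths. They argued that gradient descent cannot keep up, since it cannot tune the singular values separately.

Their comparison concerns one family of learning curves, the sigmoids of a balanced network aligned with its training data. Networks with unbalanced layers and many hidden units per mode have far more learning curves. Could one of these pass through the optimal shrinker at the stopping time? If not, how close can it come?

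We show that the answer turns on whether the modes are learned independently. Students that do so exactly, on every data set, we call modewise. With at most three weight matrices, a modewise student that rejects the noise can only threshold. This costs up to 80% in test error on square teachers (Thm 1). A fourth matrix reduces the cost to 4% (Thm 3). Our main result is that further depth, up to the input dimension, cannot reduce it below 3% (Thm 2). The obstruction is that a mode which has begun to learn quickly cannot slow down, whereas the optimal shrinker requires exactly that. We then construct a network that is not modewise and whose gradient flow closes the gap completely (Thm 4).

The optimal shrinker is due to Shabalin & Nobel (2013), Nadakuditi (2014) and Gavish & Donoho (2017). The ratio $9/5$ for hard thresholding follows from the formulas of Gavish & Donoho (2014). That *small* initializations lead to thresholding is also well understood (Gidel et al., 2019; Chou et al., 2020), with recent extensions to perturbed targets (Wang & Chou, 2026) and to random two-layer networks in high dimension (Martin et al., 2026). These works analyze particular initializations, while our lower bounds cover all modewise ones. Symmetry has been used before to prove lower bounds for gradient descent (Warmuth et al., 2021; Abbe & Boix-Adserà, 2022). Such arguments apply to every algorithm with the symmetry. They cannot suffice here, because the shrinkage algorithm is itself rotation equivariant.

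## 2 Theoretical framework

### 2.1 Low-rank teachers and the non-gradient benchmark

We use the model of Lampinen & Ganguli (2019). A teacher $\overline W\in\mathbb R^{N_3\times N_1}$ has uniformly random singular vectors and fixed singular values, or SNRs, $\bar s_1\ge\dots\ge\bar s_r>0$. With $N_1$ orthonormal training inputs, the data enter only through
$$\Sigma=\overline W+Z=\sum_\alpha \hat s_\alpha\,\hat u^\alpha\hat v^{\alpha T},$$
where $Z$ has independent $\mathcal N(0,1/N_1)$ entries. We take $N_3\le N_1\to\infty$ with $N_3/N_1\to\mathcal A\in(0,1]$, and call the teacher square if $\mathcal A=1$. The test error of a map $W$ is
$$\varepsilon_{\rm test}=\|W-\overline W\|^2/\|\overline W\|^2.$$
Unmarked norms are Euclidean or Frobenius.

Let $y_+=1+\sqrt{\mathcal A}$ be the edge of the noise spectrum. We use two facts about random matrices. First, for every fixed $\alpha$, almost surely
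$$\hat s_\alpha\to y_\alpha\equiv y(\bar s_\alpha),\qquad y(x)=\begin{cases}x^{-1}\sqrt{(1+x^2)(\mathcal A+x^2)}&x>\mathcal A^{1/4},\\ y_+&\text{otherwise},\end{cases}\tag{1}$$
where $\bar s_\alpha=0$ for $\alpha>r$ (Benaych-Georges & Nadakuditi, 2012, Thm 2.8 and §3.1). Second, $\Pr(\|Z\|_{\rm op}>1+\sqrt{N_3/N_1}+t)\le e^{-N_1t^2/2}$ (Davidson & Szarek, 2001). Hence almost surely, for large $N_1$,
$$\hat s_{r+1}\le\|Z\|_{\rm op}\le b_N\equiv\max\big(y_+,\,1+\sqrt{N_3/N_1}\big)+N_1^{-1/4}.\tag{2}$$

The non-gradient algorithm applies to the outlying singular values the shrinker
$$\eta(y)=y^{-1}\sqrt{(y^2-1-\mathcal A)^2-4\mathcal A}\quad(y>y_+),\qquad \eta(y)=0\quad(y\le y_+).$$
Its limiting test error is
$$\varepsilon_*=\|\overline W\|^{-2}\sum_{\alpha\le r}\big(\bar s_\alpha^2-\eta(y_\alpha)^2\big).$$
For a square teacher and an SNR $x>1$,
$$y=x+1/x,\qquad \eta=x-1/x,\qquad x^2-\eta^2=2-x^{-2}.\tag{3}$$

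Any other choice of singular values pays its squared distance from this one.

**Lemma 1.** *Almost surely, for every sequence $W=\sum_\alpha s_\alpha\hat u^\alpha\hat v^{\alpha T}$ of bounded norm with $s_1\ge s_2\ge\dots\ge0$,*
$$\|\overline W\|^2(\varepsilon_{\rm test}-\varepsilon_*)=\sum_{\alpha\le r}\big(s_\alpha-\eta(y_\alpha)\big)^2+\sum_{\alpha>r}s_\alpha^2+o(1).$$

This is a form of the standard calculation. App. A gives a short proof that allows repeated SNRs and data-dependent $s_\alpha$.

### 2.2 Modewise students

A student computes $W=W_L\cdots W_1$, with depth $L\ge2$ and arbitrary hidden widths. It is trained by gradient flow,
$$\dot W_l=(W_L\cdots W_{l+1})^T(\Sigma-W)(W_{l-1}\cdots W_1)^T,\tag{4}$$
and stopped at a time $T$. A learning rate schedule shared by all layers only reparameterizes time. Different constant rates in different layers amount to rescaling the initial weights. Both are therefore included.

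**Definition.** A student with given initial weights is *modewise* if there is a function $s(t,y)$, with $s(t,0)=0$, such that for every data matrix $\Sigma$,
$$W(t)=\sum_\alpha s(t,\hat s_\alpha)\,\hat u^\alpha\hat v^{\alpha T}.\tag{5}$$

Equation (5) is the form of solution on which the theory of Lampinen & Ganguli rests. Their training-aligned (TA) networks obtain it by using the singular vectors of the data at initialization. Here the initial weights are the same for all data, and the learning curve is unrestricted.

There are many modewise students. Take any linear network $(w_1,\dots,w_L)$ with one input, one output and $w_L=0$, and initialize
$$W_l=w_l\otimes I_{N_1}\quad(l<L),\qquad W_L=0.\tag{6}$$
Complete the $\hat v^\alpha$ to an orthonormal basis, with $\hat s_\alpha=0$ for $\alpha>N_3$. Let $w^\alpha(t)$ be the small network trained on the scalar target $\hat s_\alpha$. Substitution shows that (4) is solved by
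$$W_l=\sum_{\alpha\le N_1} w_l^\alpha\otimes\hat v^\alpha\hat v^{\alpha T}\quad(l<L),\qquad W_L=\sum_{\alpha\le N_3} w^\alpha_L\otimes\hat u^\alpha\hat v^{\alpha T},$$
so (5) holds. Special cases of (6) appear in Wu et al. (2019) and Varre et al. (2023). Our lower bounds do not assume this form.

In asymptotic statements, a student means one network and one stopping time for each $N_1$, and limits hold almost surely. Each lower bound holds on a single event for all such sequences. The network and the stopping time may thus be selected after seeing both the teacher and the data.

## 3 The limits of modewise learning

### 3.1 One profile drives every mode

Fix a modewise student and a unit output vector $u$. For a unit input vector $v$, consider the scalar network
$$w=(W_1v,\,W_2,\dots,W_{L-1},\,u^TW_L),\qquad f(w)=w_L\cdots w_1.$$
Write $h_l=w_l\cdots w_1$ and $g_l=(w_L\cdots w_{l+1})^T$, with $h_0=g_L=1$. Then $\nabla_{w_l}f=g_lh_{l-1}^T$. Let $w^v(\theta)$ solve $w'=\nabla f(w)$ from the initial weights.

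Train the student on $\Sigma=\pm y\,uv^T$ with $y>0$. By (5) the residual is $\pm(y-s)uv^T$, so (4) gives $\dot w=\pm(y-s)\nabla f$. Taking $\Sigma=0$ in (5) shows that $W(0)=0$. Since $\dot s=(y-s)\|\nabla f\|^2$, we have $0\le s<y$. At time $t$ the weights are $w^v(\pm\theta)$, where
$$\theta(t,y)=\int_0^t\big(y-s(t',y)\big)\,dt'.$$
We call $\theta$ the *clock* of the mode. It does not depend on $v$ or on the sign.

It follows that, on the open interval $J$ swept out by the values $\pm\theta$, the *profile* $F(\theta)=f(w^v(\theta))$ is odd and independent of $v$. It determines every learning curve through
$$\dot\theta=y-F(\theta),\qquad s=F(\theta),\qquad F'=\|\nabla f\|^2=\sum_l\|g_l\|^2\|h_{l-1}\|^2.\tag{7}$$
Either the student never moves, or $F'>0$ throughout $J$. By comparison of solutions, $s(t,y)$ is nondecreasing in $y$, so Lemma 1 applies.

Two consequences will be used repeatedly. First, let $y_a<y_b$. Since $(y_b-F)/(y_a-F)\ge y_b/y_a$ for $0\le F<y_a$,
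$$\text{the clock of mode }y_b\text{ passes }\theta(T,y_a)\text{ by time }Ty_a/y_b.\tag{8}$$
Second, by (1), the number of singular values above any fixed $y_0<y_+$ diverges. So along any sequence with bounded test error,
$$s(T,y_0)\to0\qquad\text{for every }y_0<y_+.\tag{9}$$
In proving lower bounds we may pass to a subsequence on which the test error is bounded and the top $r$ student singular values converge.

### 3.2 Shallow students can only threshold

When $L\le3$, the function $\log F'$ is convex, whatever the initial weights. A profile that stays flat long enough to satisfy (9) must then, once it rises, rise infinitely fast in the limit. Every mode stronger than a partly learned mode is therefore fitted completely.

**Thm 1 (Shallow students).** *Let $\mathcal A=1$. For every $\delta>0$ there is a teacher on which every modewise student with $L\le3$ has*
$$\liminf\varepsilon_{\rm test}\ge(9/5-\delta)\,\varepsilon_*.$$
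*The same holds for balanced full-rank TA networks of any depth. Conversely, one modewise student with $L=2$ has $\limsup\varepsilon_{\rm test}\le\frac95\varepsilon_*$ on every teacher.*

The lower bound is proved in App. B and the upper bound in App. D.

### 3.3 Why a deep student cannot slow down: a topological argument

Log-convexity fails for $L\ge4$. We now derive a weaker constraint that survives. Let
$$\ell(\theta)=\int_0^\theta\sqrt{F'}$$
be the length of the path traced by the scalar network.

**Lemma 2 (Speed bound).** *For every modewise student with $L\le N_1$ and every positive $\theta\in J$,*
$$F(\theta)\le\ell(\theta)\sqrt{F'(\theta)}.\tag{10}$$
*Consequently, if $F(\theta_a)>0$, then $F'(\theta)\ge F(\theta_a)^2/\ell(\theta_a)^2$ for all $\theta\ge\theta_a$ in $J$.*

**Proof:** Fix $\theta$. Evaluating $(\|h_1\|,\dots,\|h_{L-1}\|)$ at $w^v(\theta)$ defines a continuous map from the sphere $S^{N_1-1}$ to $\mathbb R^{L-1}$. The Borsuk–Ulam theorem says that a continuous map $S^n\to\mathbb R^m$ with $m\le n$ takes equal values at some pair of antipodal points (see Matoušek, 2003). Let $\pm v$ be such a pair.

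Negating $w_1$ negates $f$. Hence $w^{-v}(\theta)$ is $w^v(-\theta)$ with its first layer negated. The two networks $w^\pm=w^v(\pm\theta)$ therefore satisfy $\|h_l^+\|=\|h_l^-\|$ for all $l<L$.

Now change $w^-$ into $w^+$ one layer at a time:
$$2F(\theta)=f(w^+)-f(w^-)=\sum_{l=1}^L(g_l^+)^T(w_l^+-w_l^-)\,h^-_{l-1}.$$
By Cauchy–Schwarz, the equality of norms, and (7),
$$2F(\theta)\le\Big(\sum_l\|g^+_l\|^2\|h^+_{l-1}\|^2\Big)^{1/2}\|w^+-w^-\|=\sqrt{F'(\theta)}\,\|w^+-w^-\|.$$
Since $F'$ is even, the path from $w^-$ to $w^+$ has length $2\ell(\theta)$. This proves (10).

Finally, $(F/\ell)'=\sqrt{F'}\,(\ell\sqrt{F'}-F)/\ell^2\ge0$. So for $\theta\ge\theta_a$ we have $\sqrt{F'(\theta)}\ge F(\theta)/\ell(\theta)\ge F(\theta_a)/\ell(\theta_a)$. ∎

### 3.4 From the speed bound to a gap in test error

The residual of a mode decays at rate $F'$. By Lemma 2, a network that makes progress along a short path keeps a high rate from then on. A weak signal mode is forced to have a short path, because it cannot start until just before the noise would.

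To quantify this, take $0<y_0<y_a<y_b$. Write $s_i=s(T,y_i)$ and $\theta_i=\theta(T,y_i)$, and suppose $s_a>0$. We bound $\ell(\theta_a)$ in two parts.

From (7), $T(y_0-s_0)\le\theta_0\le Ty_0$. Cauchy–Schwarz gives
$$\ell(\theta_0)\le\sqrt{\theta_0s_0}\le\sqrt{Ty_0s_0}.$$
The clock of mode $y_a$ reaches $\theta_0$ at a time $t_0\ge T(y_0-s_0)/y_a$. Along this mode $d\ell/dt=\sqrt{\dot s\,(y_a-s)}$. Cauchy–Schwarz again gives
$$\ell(\theta_a)-\ell(\theta_0)\le\sqrt{(T-t_0)\,s_a(y_a-s_a/2)}.$$
Thus $\ell(\theta_a)\le B\sqrt T$, where
$$B=\sqrt{y_0s_0}+\sqrt{\Big(1-\frac{y_0-s_0}{y_a}\Big)s_a\Big(y_a-\frac{s_a}2\Big)}.$$

By (8), mode $y_b$ passes $\theta_a$ with at least $T(1-y_a/y_b)$ of training left. Its residual is then $y_b-s_a$. By Lemma 2 it decays from then on at rate at least $s_a^2/(TB^2)$. Therefore
$$y_b-s_b\le(y_b-s_a)\exp\Big[-\frac{s_a^2}{B^2}\Big(1-\frac{y_a}{y_b}\Big)\Big].\tag{11}$$

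This inequality holds at every finite size and does not involve the depth, the widths or the stopping time. Now let $N_1\to\infty$, apply (9), and let $y_0\uparrow y_+$. For two teacher modes with limiting data singular values $y_+<y_a<y_b$, the limiting student singular values obey
$$\boxed{\;s_b\ \ge\ y_b-(y_b-s_a)\exp\Big[-\frac{1-y_a/y_b}{1-y_+/y_a}\cdot\frac{2s_a}{2y_a-s_a}\Big].\;}\tag{12}$$
This also holds, trivially, when $s_a=0$.

The optimal shrinker violates (12). Near the noise edge $\eta(y_a)$ is of order $\sqrt{y_a-y_+}$, so setting $s_a=\eta(y_a)$ makes the exponent diverge as $y_a\downarrow y_+$. That forces $s_b\to y_b>\eta(y_b)$. A student must either underfit its weak modes or overfit its strong ones. App. C combines (12) with Lemma 1 to obtain the following.

**Thm 2 (Lower bound for deep students).** *Consider all modewise students with $L\le N_1$, with any widths and stopping times.*

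*(a) Let $\mathcal A=1$. On the teacher with SNRs $(3,\frac54,\frac54,\frac54,\frac54)$, every such student has*
$$\liminf\varepsilon_{\rm test}\ge1.03\,\varepsilon_*.$$

*(b) For every $\mathcal A\in(0,1]$ and $\delta>0$, there is a teacher with $\varepsilon_*<1$ on which every such student has*
$$\limsup\,(1-\varepsilon_{\rm test})\le\delta\,(1-\varepsilon_*).$$

The zero map has test error 1. Part (b) thus says that modewise learning guarantees no positive fraction of the improvement that shrinkage achieves. The teachers in (b) have many modes close to the detection threshold, so that improvement is itself small.

### 3.5 Four weight matrices nearly attain the bound

Equality in (10) holds for a profile that is zero for a while and then linear. We can approach such a profile with the scalar model $f=x(1+ab)$. The factor $1+ab$ is a gate. It starts almost closed, opens abruptly after a delay, and then stays near 1 while $x$ learns at a constant rate. A slight imbalance between $a$ and $b$ makes the gate grow again later, so that very strong modes are fitted completely.

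App. D realizes this model in a network of the form (6). For square teachers its limiting shrinker is
$$\eta_4(y)=\begin{cases}0&y\le2,\\ y\,\big(1-e^{-5(1-2/y)}\big)&2<y<10,\\ y&y>10.\end{cases}\tag{13}$$

**Thm 3 (Depth four).** *Let $\mathcal A=1$. One modewise student, with $L=4$, hidden widths at most $2N_1$ and a data-independent stopping time, has $\limsup\varepsilon_{\rm test}\le1.04\,\varepsilon_*$ on every teacher.*

The fourth matrix thus lowers the worst-case ratio from $1.8$ to at most $1.04$. All further matrices, up to $L=N_1$, lower it by at most $0.01$.

## 4 Matching the non-gradient algorithm by coupling the modes

A modewise student has no common measure of elapsed time. Each mode has only its own clock, so a strong mode early in training is in the same state as a weak mode later on. This suggests a way around Thm 2, which is to give the network a timer shared by all modes.

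We reserve a vanishing fraction of the inputs and outputs for this purpose. On them the network starts with a large error, whose removal opens a gate at a prescribed time. Until then the rest of the network builds spectral functions of the data in its hidden weights while producing almost no output. The gate then multiplies two of these functions together, and their product is the optimal shrinker.

**Thm 4 (A coupled student).** *For every $\mathcal A\in(0,1]$ there is a student with $L=13$, trained by (4), for which $\varepsilon_{\rm test}\to\varepsilon_*$ on every teacher. Its widths, initial weights and stopping time are independent of the teacher and the data.*

The proof is in App. E. All thirteen matrices are fully trainable and share one learning rate. The construction is an existence result: its weights span widely separated scales, its initial output is large, and we do not bound its widths.

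## 5 Discussion

The superiority of the non-gradient algorithm extends well beyond TA networks. It holds against every modewise student of depth at most the input dimension. For square teachers the best achievable worst-case excess error is 80% at depths two and three, and between 3% and 4% from depth four on. It does not hold against gradient flow in general, since coupling the modes can remove the gap.

Three questions remain. The first is the exact constant between $1.03$ and $1.04$. The second is whether the restriction $L\le N_1$, which enters only through the Borsuk–Ulam theorem, is necessary. The third concerns standard random initializations, which at finite width are not exactly modewise and so are not covered by Thm 2. Does a gap persist for all data-independent initializations of bounded depth and small initial output?

## A The test error of a spectral estimate

**Proof of Lemma 1:** Put $c_\alpha=\hat u^{\alpha T}\overline W\hat v^\alpha$, so that
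$$\|W-\overline W\|^2=\|\overline W\|^2+\sum_\alpha s_\alpha^2-2\sum_\alpha s_\alpha c_\alpha.$$
We find the limits of the $c_\alpha$ by the familiar device of differentiating a limit of convex functions. Let $\Phi_k(\gamma)$ be the sum of the top $k$ singular values of $Z+\gamma\overline W$. Ky Fan's variational formula gives
$$\Phi_k(\gamma)\ge\Phi_k(1)+(\gamma-1)\sum_{\alpha\le k}c_\alpha.$$
By (1), almost surely $\Phi_k(\gamma)\to\sum_{\alpha\le k}y(\gamma\bar s_\alpha)$ for all $k$ and all rational $\gamma>0$. The function $y$ is differentiable, including at $\mathcal A^{1/4}$, and $x\,y'(x)=\eta(y(x))$. Letting $\gamma\to1$ from both sides and taking differences in $k$ gives $c_\alpha\to\eta(y_\alpha)$ for every fixed $\alpha$. This limit is zero for $\alpha>r$.

For the tail, monotonicity gives $s_\alpha\le\|W\|/\sqrt\alpha$, and Cauchy–Schwarz gives $\sum_\alpha|c_\alpha|\le\sum_\beta\bar s_\beta$. Hence $\sum_{\alpha>k}s_\alpha|c_\alpha|=O(k^{-1/2})$ uniformly in $N_1$. So $\sum_\alpha s_\alpha c_\alpha=\sum_{\alpha\le r}s_\alpha\eta(y_\alpha)+o(1)$, and completing the square finishes the proof. ∎

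## B The lower bound for shallow students

Along $w'=\nabla f$ we have
$$F'=\|w'\|^2,\qquad F''=2\langle w',w''\rangle,\qquad F'''=4\|w''\|^2+2\,D^3f[w',w',w'].$$
For $L=2$ the last term vanishes. For $L=3$ it equals
$$12\,w_3'w_2'w_1'=12\,(w_1^Tw_2^T)(w_3^Tw_1^T)(w_2^Tw_3^T)=12f^2\ge0.$$
In both cases $(F'')^2\le4F'\|w''\|^2\le F'F'''$, so $\log F'$ is convex.

We claim that for teacher modes with $y_+<y_a<y_b$, if $\lim s_a>0$ then $\lim s_b=y_b$. Rescale time so that $T=1$, which preserves log-convexity. Use the notation of §3.4 with $y_0=y_+/2$, so that $s_0\to0$ by (9).

By the mean value theorem, there is a point of $(0,\theta_0)$ where $F'\le s_0/(y_0-s_0)\to0$. There is also a point of $(\theta_0,\theta_a)$ where $F'\ge(s_a-s_0)/y_a$, which is bounded away from zero. These points are a bounded distance apart. By log-convexity, $F'\to\infty$ uniformly to the right of $\theta_a+\xi$, for any fixed $\xi>0$. Since $F(\theta_b)<y_b$, we must have $\theta_b-\theta_a\to0$. But (8) gives $\theta_b-\theta_a\ge(1-y_a/y_b)(y_b-s_b)$. This proves the claim.

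A balanced TA network also obeys $\dot\theta=y-F(\theta)$ and $s=F(\theta)$, with $F(0)=\epsilon>0$ and $F'=LF^{2-2/L}$ (Saxe et al., 2014). Here $(\log F)'=LF^{1-2/L}$ is nondecreasing, so $\log F'$ is convex. Since $s(t,y)\ge\min(\epsilon,y)$, (9) forces $\epsilon\to0$, and the same argument applies.

Now take a square teacher with $n$ distinct SNRs close to $\sqrt3$. By the claim, all but at most one of its modes have $\lim s_\alpha\in\{0,y_\alpha\}$. At SNR $\sqrt3$, (3) gives $\eta^2=(y-\eta)^2=4/3$ and $x^2-\eta^2=5/3$. By Lemma 1, the error ratio is at least a quantity that tends to $1+\frac45\cdot\frac{n-1}n$ as the SNRs approach $\sqrt3$. Taking $n$ large proves the lower bound in Thm 1. ∎

## C The lower bound for deep students

**Proof of Thm 2(a):** By (3), the four weak modes have $y_a=2.05$ and $\eta=0.45$. The strong mode has $y_b=10/3$ and $\eta=8/3$. Also
$$\|\overline W\|^2\varepsilon_*=4(1.36)+17/9<7.33.$$
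Let $s\in[0,2.05]$ be the largest limiting student singular value among the weak modes. By (12), the strong mode exceeds its optimal value by at least
$$\psi(s)=\tfrac23-\big(\tfrac{10}3-s\big)e^{-E(s)},\qquad E(s)=\frac{31.57\,s}{4.1-s}.$$
The function $\psi$ is increasing. It is concave because $E''<(E')^2$ and
$$\psi''=e^{-E}\big[-2E'+(\tfrac{10}3-s)(E''-(E')^2)\big].$$
Evaluation gives $\psi(0.21)>0.098$, $\psi(0.26)>0.304$ and $\psi(0.35)>0.509$.

Put $z=0.45-s$. The excess in Lemma 1 is at least $X=4z_+^2+\psi(s)_+^2$ in the limit. We bound $\psi$ below by chords and use $4z^2+(p-qz)^2\ge4p^2/(4+q^2)$.

- If $z\ge0.24$, then $X\ge4z^2>0.23$.
- If $0.19\le z\le0.24$, then $\psi\ge1.082-4.1z>0$, so $X>0.225$.
- If $0.10\le z\le0.19$, then $\psi\ge0.722-2.2z>0$, so $X>0.235$.
- If $z\le0.10$, then $X\ge0.509^2>0.25$.

The error ratio is therefore at least $1+0.225/7.33>1.03$. ∎

**Proof of Thm 2(b):** Fix an integer $K$ and $\gamma\in(0,1)$, and let $\xi>0$ be small. The teacher has $K$ levels. Level $j$ has limiting data singular value $y_++\xi^j$ and optimal student singular value $\eta_j=\eta(y_++\xi^j)\asymp\xi^{j/2}$. Give it $n_j=\lceil\eta_j^{-2}\rceil$ modes, so that $1\le n_j\eta_j^2\le2$. Then
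$$\|\overline W\|^2(1-\varepsilon_*)=\sum_jn_j\eta_j^2\ge K.$$

Write the limiting student singular values as $\rho_\alpha\eta(y_\alpha)$. By Lemma 1,
$$\limsup\|\overline W\|^2(1-\varepsilon_{\rm test})\le\sum_{\alpha\le r}\eta(y_\alpha)^2\rho_\alpha(2-\rho_\alpha).$$
Call a level *useful* if one of its modes has $\rho_\alpha\in[\gamma,2]$. A useful level contributes at most 2 to this sum. Any other level contributes at most $4\gamma$.

Suppose levels $i<j$ are both useful. Apply (12) to the corresponding modes, with $b$ in level $i$ and $a$ in level $j$. For constants $c,C>0$ depending only on $\mathcal A$,
$$c\,\gamma\,\xi^{\,i-j/2}\le\frac{1-y_a/y_b}{1-y_+/y_a}\cdot\frac{2s_a}{2y_a-s_a}\le\log\frac{y_b-s_a}{y_b-s_b}\le C\xi^{\,i/2}.$$
This implies $c\gamma\le C\sqrt\xi$, which is false for small $\xi$. So at most one level is useful, and the student obtains a fraction at most $2/K+4\gamma$ of the optimal improvement. Choose $K$ large and $\gamma$ small. ∎

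## D Constructing the modewise students

Here and in App. E it is convenient to train with a common learning rate $\lambda$. This is the same as running (4) for $\lambda$ times as long. We also use a standard rescaling: if a weight is written as $\gamma\tilde w$ with $\gamma$ constant, then $\tilde w$ follows gradient flow at rate $\lambda/\gamma^2$. All students in this appendix stop at time 1.

### D.1 From profiles to shrinkers

Let $0<\theta_1\le\theta_2$. Suppose nondecreasing profiles $F_\omega$ satisfy, as $\omega\to\infty$,
$$F_\omega(\theta)\to c\,(\theta-\theta_1)_+\quad(0\le\theta<\theta_2),\qquad F_\omega(\theta)\to\infty\quad(\theta>\theta_2).\tag{14}$$
A profile is taken to be $\infty$ after any blow-up. Let $y^\dagger$ be the value of $y$ for which the limiting clock, $\dot\theta=y-c(\theta-\theta_1)_+$, reaches $\theta_2$ at time 1. Then
$$s(1,y)\to y\big(1-e^{-c(1-\theta_1/y)_+}\big)\quad(y<y^\dagger),\qquad s(1,y)\to y\quad(y>y^\dagger).\tag{15}$$

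To see this, note that monotonicity makes the convergence in (14) locally uniform on $[0,\theta_2)$. The clocks therefore converge while the limiting clock is below $\theta_2$, which gives the first case. If $y>y^\dagger$, there is a time $t_1<1$ such that, for every $\xi>0$ and large $\omega$, the clock exceeds $\theta_2-\xi$ at time $t_1$. It never exceeds $\theta_2+\xi$, and its speed up to time 1 is at least $y-s(1,y)$. So $(1-t_1)(y-s(1,y))\le2\xi$, which gives the second case. By monotonicity in $y$, (15) is locally uniform away from $y^\dagger$.

### D.2 Depth two

Take $W_1=e^{-\omega\theta_1/2}I$, $W_2=0$ and $\lambda=\omega/2$. The profile is $F_\omega=\frac12e^{-\omega\theta_1}\sinh\omega\theta$. It satisfies (14) with $\theta_2=\theta_1$, so (15) is a hard threshold at $\theta_1$.

Set $\theta_1=4/\sqrt3$, and let $\omega\to\infty$ with $N_1$ fast enough that $s(1,b_N)\le1/N_1$. By (2), the noise term in Lemma 1 vanishes. A mode of SNR $x\le1$ has no excess error. By (3), a mode of SNR $x>1$ has limiting excess at most
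$$\min(x-1/x,\;2/x)^2\le\tfrac45\,(2-x^{-2}).$$
This proves the upper bound in Thm 1. ∎

### D.3 Depth four

**The scalar model.** Let $\theta_1<\theta_2$. Train $f=x(1+ab)$ with rate $c$ for $x$ and rate $\kappa=\omega^2/(2c)$ for $a$ and $b$. Initialize
$$x=0,\qquad (a-b)^2=4(1-\epsilon),\qquad(a+b)^2=4\beta,$$
where $\epsilon=e^{-\omega\theta_1}$ and $\beta=e^{-\omega^2(\theta_2-\theta_1)^2/2}$.

Put $\phi=1+ab$. The equations for the profile are $x'=c\phi$ and $(a\pm b)'=\pm\kappa x(a\pm b)$. With $\zeta=2\kappa\int_0^\theta x$ they become
$$\zeta''=\omega^2\phi,\qquad\phi=\epsilon+(1-\epsilon)(1-e^{-\zeta})+\beta e^{\zeta},\qquad F_\omega=c\,\phi\int_0^\theta\phi,$$
with $\zeta(0)=\zeta'(0)=0$. Both $\zeta$ and $\phi$ increase. We verify (14) in three steps.

*The gate is closed before $\theta_1$.* For large $\omega$, while $\zeta\le1$ we have $\phi\le\zeta+2\epsilon$. Hence $\zeta+2\epsilon\le2\epsilon\cosh\omega\theta$, and $\phi\to0$ for $\theta<\theta_1$.

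*It opens at $\theta_1$ and diverges after $\theta_2$.* For each $\gamma\in(0,1)$ there is $\zeta_\gamma>0$ such that $\phi\ge\gamma^2(\zeta+\epsilon)$ whenever $\zeta\le\zeta_\gamma$ and $\omega$ is large. In that range $\zeta+\epsilon\ge\epsilon\cosh\gamma\omega\theta$, so $\zeta$ reaches $\zeta_\gamma$ by $\theta_1/\gamma+o(1)$. Afterwards $\zeta''\ge\omega^2\gamma^2\zeta_\gamma$. Thus $\zeta\to\infty$ and $\liminf\phi\ge1$ at every $\theta>\theta_1$. Integrating twice gives $\liminf\zeta/\omega^2\ge(\theta-\theta_1)^2/2$. So $\phi\ge\beta e^\zeta\to\infty$ for $\theta>\theta_2$.

*It stays near 1 in between.* As long as $\beta e^\zeta\le1/\omega$, we have $\phi\le1+1/\omega$. Together with the first step, this gives $\zeta/\omega^2\le(\theta-\theta_1)_+^2/2+o(1)$. On compact subsets of $[0,\theta_2)$ this makes $\beta e^\zeta$ exponentially small, so the condition persists. Hence $\phi\to1$ on $(\theta_1,\theta_2)$, and (14) follows.

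**The network.** Let $D=\operatorname{diag}(\sqrt{\lambda/\kappa},1)$ and write
$$w_1=D\tilde w_1,\quad w_2=\sqrt{c/\lambda}\;D^{-1}\tilde w_2D^{-1},\quad w_3=\tilde w_3D,\quad w_4=\sqrt{\lambda/c}\;x.$$
Initialize $\tilde w_1=(a,1)^T$, $\tilde w_2=I$ and $\tilde w_3=(b,1)$. The output is $x\,\tilde w_3\tilde w_2\tilde w_1$.

When all weights are trained at rate $\lambda$, the coordinates $a,b$ have rate $\kappa$, the coordinate $x$ has rate $c$, and all others have rate $O(\lambda)$. Solutions of differential equations depend continuously on parameters. So as $\lambda\to0$ the learning curves converge to those of the scalar model, uniformly for bounded $y$. Formula (6) turns this network into a modewise student.

Take $c=5$ and $\theta_1=b_N+1/N_1$, and choose $\theta_2$ so that $y^\dagger=10$. For each large $N_1$, choose $\omega$ large and then $\lambda$ small, so that (15) holds to within $1/N_1$ for all $y\le N_1$ with $|y-10|\ge1/N_1$. By (2), the noise term in Lemma 1 vanishes. The signal modes converge to (13). If $y_\alpha=10$, their limit points lie between the two one-sided values.

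**The constant.** By (3) and Lemma 1, it remains to show that $|\eta_4-\eta|\le0.2\sqrt{2-x^{-2}}$ for $x>1$, including both one-sided values at $y=10$. On the branch $y\ge10$ the difference is $2/x<2/9$, which suffices.

For $2\le y\le10$, put $q=1-2/y\in[0,0.8]$. After division by $y$, the claim reads $|g-h|\le m$, where
$$g=1-e^{-5q},\qquad h=\sqrt{q(2-q)},\qquad m=\frac{1-q}{10}\sqrt{\frac{1+3h}{1+h}}.$$
All three functions are concave. For $m$, this is because the square root is concave and increasing in $q$. To prove $h\le g+m$ on an interval, it therefore suffices that one tangent line of $h$ lies below $g+m$ at both endpoints. The same method proves $g\le h+m$. In the tables, tangent values are rounded up and the other values down.

| Interval | Tangent of $h$ | Tangent at endpoints | $g+m$ at endpoints |
|---|---|---|---|
| $[0,0.025]$ | $(1+60q)/11$ | 0.091, 0.228 | 0.100, 0.231 |
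| $[0.025,0.1]$ | $(1+24q)/7$ | 0.229, 0.486 | 0.231, 0.507 |
| $[0.1,0.4]$ | $(1+4q)/3$ | 0.467, 0.867 | 0.507, 0.947 |
| $[0.4,0.8]$ | $(8+5q)/12$ | 0.834, 1.000 | 0.947, 1.009 |

| Interval | Tangent of $g$ | Tangent at endpoints | $h+m$ at endpoints |
|---|---|---|---|
| $[0,0.1]$ | $5q$ | 0.000, 0.500 | 0.100, 0.549 |
| $[0.1,0.28]$ | $1-e^{-1}(2-5q)$ | 0.449, 0.780 | 0.549, 0.791 |
| $[0.28,0.5]$ | $1-e^{-2}(3-5q)$ | 0.784, 0.933 | 0.791, 0.935 |
| $[0.5,0.8]$ | $1-e^{-3}(4-5q)$ | 0.926, 1.000 | 0.935, 1.008 |

This proves Thm 3. ∎

## E Constructing the coupled student

We first build a model with six trainable matrices and then embed it in an ordinary network. Until §E.5 the dimensions are fixed, and all estimates are uniform over the compact set $\|\Sigma\|_{\rm op}\le N_1$.

### E.1 The model

Let $k=\lfloor N_1^{1/4}\rfloor$ and $n=N_1-k$. Split off the first $k$ inputs and outputs:
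$$\Sigma=\begin{pmatrix}\Sigma_{00}&\Sigma_{01}\\\Sigma_{10}&Y\end{pmatrix},\qquad Y=\sum_\alpha\sigma_\alpha u_\alpha v_\alpha^T.$$
Draw $\Omega\in\mathbb R^{n\times k}$ with independent $\mathcal N(0,1/k)$ entries, independently of the data, and hold it fixed. For coefficients $p_j,q_j$ chosen below, define the fixed matrices
$$M=\operatorname{diag}(0,1,\dots,K)\otimes I_n,\qquad H=(p_0,\dots,p_K)\otimes\Omega^T,\qquad G=(q_0,\dots,q_K)^T\otimes\Omega.$$

The trainable matrices are a block column $P=(P_0;\dots;P_K)$, a block row $Q=(Q_0,\dots,Q_K)$, and four $k\times k$ matrices $D_1^\pm,D_2^\pm$. With $D^\pm=D_2^\pm D_1^\pm$, the model computes
$$W=\begin{pmatrix}-\Lambda I&0\\0&\epsilon\,QMP\end{pmatrix}+\frac12\sum_\pm\begin{pmatrix}\sqrt\Lambda\,I\\\pm QG\end{pmatrix}D^\pm\begin{pmatrix}\sqrt\Lambda\,I&\pm HP\end{pmatrix}.\tag{16}$$
In terms of $\bar D=(D^++D^-)/2$ and $\tilde D=(D^+-D^-)/2$, this is
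$$W=\begin{pmatrix}\Lambda(\bar D-I)&\sqrt\Lambda\,\tilde DHP\\\sqrt\Lambda\,QG\tilde D&\epsilon\,QMP+QG\bar DHP\end{pmatrix}.$$

Set $\Lambda=\kappa^4$ and $d(t)=1/(1+e^{-2\kappa(t-1)})$. Train $P,Q$ at rate $1/\epsilon$ and the $D_i^\pm$ at rate $2\kappa/\Lambda^2$. Initialize $P_j=I_n$, $Q_j=0$ and $D_i^\pm=\sqrt{d(0)}\,I$. Stop at $T=1+\kappa^{-1/2}$.

### E.2 The timer opens the gate

We let $\kappa\to\infty$ with everything else fixed. Implied constants do not depend on $\kappa$. Let $(P^\circ,Q^\circ)$ solve, from the same initial values,
$$\dot P=MQ^T(Y-\epsilon QMP),\qquad\dot Q=(Y-\epsilon QMP)P^TM.\tag{17}$$
This is a gradient flow of a nonnegative loss, so it is bounded on $[0,2]$. Write
$$D_1^\pm=\sqrt d\,(I+a^\pm),\qquad D_2^\pm=\sqrt d\,(I+b^\pm),\qquad\rho^2=\sum_\pm\big(\|a^\pm\|^2+\|b^\pm\|^2\big).$$
Consider the maximal initial interval of $[0,T]$ on which $\rho\le\kappa^{-2}$ and $(P,Q)$ is within distance 1 of $(P^\circ,Q^\circ)$.

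On this interval all blocks of $\Sigma-W$ except the upper left one are $O(1)$. Differentiating the loss therefore gives
$$\dot D_1^\pm=\kappa\,(D_2^\pm)^T\Xi^\pm,\qquad\dot D_2^\pm=\kappa\,\Xi^\pm(D_1^\pm)^T,\qquad\Xi^\pm=I-\bar D+\frac{\Sigma_{00}}\Lambda+O(\Lambda^{-3/2}).\tag{18}$$
Put $m=\frac12\sum_\pm(a^\pm+b^\pm)$. Using $\dot d=2\kappa d(1-d)$ and $\rho^2\le1/\Lambda$, we obtain
$$\dot a^\pm/\kappa=(1-d)\big((b^\pm)^T-a^\pm\big)-d\,m+O(1/\Lambda),$$
$$\dot b^\pm/\kappa=(1-d)\big((a^\pm)^T-b^\pm\big)-d\,m+O(1/\Lambda).$$
The linear part is dissipative:
$$\frac{\rho\dot\rho}{\kappa}=-(1-d)\sum_\pm\|a^\pm-(b^\pm)^T\|^2-2d\|m\|^2+O(\rho/\Lambda).$$
Since $\rho(0)=0$, it follows that $\rho=O(\kappa^{-3})$. In particular $\sqrt\Lambda\,\tilde D=O(1/\kappa)$.

The equations for $P,Q$ then differ from (17) by $O(d+1/\kappa)$, and $\int_0^Td(t)\,dt=O(\kappa^{-1/2})$. By Grönwall's inequality, $(P,Q)$ is within $O(\kappa^{-1/2})$ of $(P^\circ,Q^\circ)$. For large $\kappa$ both conditions defining our interval hold strictly, so the interval is all of $[0,T]$.

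It remains to bound the upper left block. Let $\Delta=I-\bar D$. By (18),
$$\dot\Delta=-\frac\kappa2\sum_\pm\Big(D_2^\pm(D_2^\pm)^T\,\Xi^\pm+\Xi^\pm(D_1^\pm)^TD_1^\pm\Big).$$
For $t\ge1+1/\kappa$, the Gram matrices here have their spectra in $[\frac12,2]$. Hence
$$\frac{d}{dt}\|\Delta\|\le-\kappa\|\Delta\|+4\kappa\Big(\frac{\|\Sigma_{00}\|}{\Lambda}+O(\Lambda^{-3/2})\Big).$$
Since $\Lambda e^{-\sqrt\kappa}\to0$, this gives $\Lambda\|\Delta(T)\|\le4\|\Sigma_{00}\|+o(1)$. Altogether,
$$\big\|W(T)-0\oplus Q^\circ(1)\,(\epsilon M+GH)\,P^\circ(1)\big\|\le4\|\Sigma_{00}\|+o(1).\tag{19}$$

### E.3 The hidden weights compute the shrinker

As $\epsilon\to0$, the solution of (17) at time 1 converges to
$$P_j=\cosh\big(j\sqrt{Y^TY}\big),\qquad Q_j=\sum_\alpha\sinh(j\sigma_\alpha)\,u_\alpha v_\alpha^T.$$
Let $\chi(y)=\eta(y-b_N+y_+)^{1/2}$. This function is continuous and vanishes on $[0,b_N]$.

The functions $\cosh jy$ span the polynomials in $\cosh y$. The functions $\sinh jy$ span the products of $\sinh y$ with those polynomials. By the Weierstrass theorem, both $\sum_jp_j\cosh jy$ and $\sum_jq_j\sinh jy$ can approximate $\chi$ uniformly on $[0,N_1]$. The product
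$$QGHP=\Big(\sum_jq_jQ_j\Big)\Omega\Omega^T\Big(\sum_jp_jP_j\Big)$$
then approximates
$$W^\sharp=\sum_{\alpha,\beta}\chi(\sigma_\alpha)\chi(\sigma_\beta)\,\big(v_\alpha^T\Omega\Omega^Tv_\beta\big)\,u_\alpha v_\beta^T.$$
Choose first the coefficients, then $\epsilon$, then $\kappa$. By (19) we can arrange that
$$\|W(T)-0\oplus W^\sharp\|\le4\|\Sigma_{00}\|+1/N_1.\tag{20}$$

### E.4 Embedding in thirteen layers

To apply (16) to an input, we use each of $P,D_1^+,D_2^+,D_1^-,D_2^-,Q$ exactly once, in that order, with fixed linear operations in between. Call these matrices $X_1,\dots,X_6$, and their rates $\lambda_1,\dots,\lambda_6$. Identity blocks can carry the input and the intermediate results forward, so
$$W=C_6(X_6\oplus I)\,C_5\cdots C_1(X_1\oplus I)\,C_0$$
for fixed matrices $C_j$. This is a product of thirteen matrices.

Multiply $X_j\oplus I$ on each side by $(\lambda/\lambda_j)^{1/4}I\oplus I$, and absorb the inverses of these factors into the neighboring $C$'s. The product is unchanged. Now train every entry of all thirteen matrices at the common rate $\lambda$.

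In the original coordinates, $X_j$ has rate $\lambda_j$ and the zero blocks beside it have rate $\sqrt{\lambda\lambda_j}$. For small $\lambda$, all other entries have rate at most $\lambda$. As $\lambda\to0$, the flow therefore converges to that of the model, uniformly on our compact set of data. For small enough $\lambda$, (20) holds for the thirteen-layer network with $2/N_1$ in place of $1/N_1$. None of these choices depends on the data.

### E.5 The high-dimensional limit

Now fix a teacher and let $N_1\to\infty$. All statements below hold almost surely. Eventually $\|\Sigma\|_{\rm op}\le N_1$, so the estimates above apply.

Let $\overline W'$ and $Z'$ be the lower right blocks of $\overline W$ and $Z$. The teacher's singular vectors are uniformly distributed and $k^2/N_1\to0$, so $\|\overline W-0\oplus\overline W'\|\to0$ and $\|\Sigma_{00}\|\to0$. The nonzero singular values of $\overline W'$ converge to the $\bar s_\alpha$. By Weyl's inequality, the limits (1) hold for $Z'+\gamma\overline W'$ with SNRs $\gamma\bar s_\alpha$. Lemma 1 therefore applies to $Y=\overline W'+Z'$.

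Since $\|Z'\|_{\rm op}\le b_N$ eventually, only indices $\alpha,\beta\le r$ contribute to $W^\sharp$. Given the data, the vectors $\Omega^Tv_\alpha$ are independent $\mathcal N(0,I_k/k)$. Gaussian concentration and the Borel–Cantelli lemma give $v_\alpha^T\Omega\Omega^Tv_\beta\to\delta_{\alpha\beta}$. Also $\chi(\sigma_\alpha)^2\to\eta(y_\alpha)$. Hence
$$\Big\|W^\sharp-\sum_{\alpha\le r}\eta(y_\alpha)\,u_\alpha v_\alpha^T\Big\|\to0.$$
By (20) and Lemma 1, $\varepsilon_{\rm test}\to\varepsilon_*$. This proves Thm 4. ∎
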